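\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\T{{\mathbb T}}
\newcommand\cF{{\mathcal F}}
\newcommand\cE{{\mathcal E}}
\newcommand\ve{\varepsilon}
\newcommand\dist{{\rm dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf Characterizing interlaced mixing of stationary\\
Gaussian sequences, with applications\\
to random fields and banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.} We first determine all stationary Gaussian
sequences that are interlaced mixing ($\rho^*$-mixing). They are those whose
spectral density is continuous and varies regularly, symmetrically and with
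a positive even index, at each of its zeros. This is the counterpart for
interlaced index sets of the Helson--Sarason theorem on past and future.
An equivalent criterion, local approximation by polynomials, characterizes
uniform mixing of families of sequences. We then use it to describe all
stationary Gaussian fields on $\Z^d$ that are mixing over interlaced slabs
($\rho'$-mixing). For $\rho^*$-mixing with $d\ge2$ we obtain a criterion
when the zeros of the density are isolated and isotropic. Finally, we show
that an interlaced mixing covariance matrix need not be comparable to any
banded matrix.
\end{quote}

\section{Introduction}
Let $X=(X_k)_{k\in\Z}$ be a nonzero centered stationary Gaussian sequence
with covariance matrix $\Sigma$. Every mixing property of $X$ is a property
of its spectral measure, and for conditions that compare the past with the
distant future it is known which one. The sequence is strongly mixing iff it
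has a spectral density
\begin{equation}\label{eq:form}
f(\theta)\ =\ |P(e^{i\theta})|^2\,e^{\varphi(\theta)},
\end{equation}
where $P$ is a polynomial with all its zeros on the unit circle and
$\varphi$ has vanishing mean oscillation (Helson and Sarason \cite{HS,Sa}).
It is beta mixing iff the same holds with $\varphi\in W^{1/2,2}$ (Ibragimov
and Solev, see \cite[Ch.~IV]{IR}).

{\sl Interlaced mixing}, or $\rho^*$-mixing, asks that $(X_k)_{k\in S}$ and
$(X_k)_{k\in T}$ be nearly independent for {\sl all} sets $S,T$ that are far
apart. Bickel and Lindner \cite{BL} proposed to understand mixing through
approximation of $\Sigma$ by banded matrices, and showed that a Gaussian
sequence is regular if $\Sigma$ is invertible and a norm limit of banded
matrices. For bounded invertible $\Sigma$, their hypothesis is in fact
equivalent to interlaced mixing, because quasi-local operators on
$\ell^2(\Z)$ are band-dominated (see \cite{ST}). This suggests that in
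general interlaced mixing should mean \eqref{eq:form} with a continuous
$\varphi$.

That condition is sufficient, but it turns out not to be necessary. We prove
that {\sl $X$ is interlaced mixing iff it has a continuous spectral density
$f$ such that, for every zero $x$ of $f$, there is an integer $k\ge1$ with}
\begin{equation}\label{eq:RV}
\lim_{s\downarrow0}\ \frac{f(x+s\xi)}{f(x+s)}\ =\ \xi^{2k},\qquad \xi\in\R .
\end{equation}
(It is part of \eqref{eq:RV} that $f(x+s)>0$ for small $s>0$.) So $\varphi$
must be continuous away from the zeros of $P$, while at these zeros it may
oscillate slowly or be unbounded.

\medskip
{\bf Outline of the Paper. } In Section \ref{sec:AP} we study functions that
are close to polynomials of bounded degree on all short intervals. For one
function this property amounts to \eqref{eq:RV}, but it also makes sense for
families whose zeros move, merge or disappear. Sections \ref{sec:nec} and
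\ref{sec:suf} show that it is necessary and sufficient for uniform
interlaced mixing (Theorems \ref{th:family} and \ref{th:seq}). The closest
earlier results are these. A positive continuous density gives interlaced
mixing \cite{KR,Ro}. Bradley \cite{Br92} proved that interlaced mixing
forces a continuous density, and in \cite{Br02} he characterized the
positive continuous densities by linear dependence coefficients; see also
\cite{Br07}. To our knowledge no criterion was available for densities with
zeros. Rescaling a density near a point, as we do in Section \ref{sec:nec},
goes back to Ibragimov's local conditions for strong mixing
\cite[Ch.~V]{IR}.

Section \ref{sec:fields} deals with stationary Gaussian fields on $\Z^d$,
for which Cheng \cite{Ch} studied the angle between two half-planes. We
characterize Bradley's $\rho'$-mixing condition in every dimension, with no
assumption on the spectrum (Theorem \ref{th:slab}). For $\rho^*$-mixing with
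$d\ge2$ we settle the case of isolated isotropic zeros (Theorem
\ref{th:iso}); general zero sets remain open. In Section \ref{sec:app} we
return to banded matrices and note what follows for non-Gaussian processes.

\medskip
{\bf Notations. } Let $\T=\R/2\pi\Z$. Functions on $\T^d$ are also viewed as
periodic functions on $\R^d$, and $|\cdot|$ is the maximum norm of a vector.
For finitely supported complex $u,v$ on $\Z^d$ and a finite measure $\mu$ on
$\T^d$, put
\[
\hat u(\theta)=\sum_k u(k)e^{ik\cdot\theta},\qquad
\langle u,v\rangle_\mu=\int\hat u\,\overline{\hat v}\,d\mu,\qquad
\|u\|_\mu^2=\langle u,u\rangle_\mu .
\]
Let $\rho^*_\mu(r)$ be the least $\rho\ge0$ such that
$|\langle u,v\rangle_\mu|\le\rho\|u\|_\mu\|v\|_\mu$ whenever the supports of
$u$ and $v$ are at distance $\ge r$. Define $\rho'_\mu(r)$ in the same way,
using only pairs of supports whose projections onto some coordinate axis are
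at distance $\ge r$. Thus $\rho'_\mu\le\rho^*_\mu$, with equality if $d=1$.
We write $f$ for $\mu$ if $d\mu=(2\pi)^{-d}f\,d\theta$, and we do not assume
that $f$ is even. We call $\mu$ {\sl $\rho^*$-mixing} or {\sl $\rho'$-mixing}
if the respective coefficient tends to $0$ as $r\to\infty$.

For a Gaussian field with spectral measure $\mu$, these numbers are the
usual maximal correlation coefficients between $\sigma$-fields. They satisfy
$\alpha\le\rho\le2\pi\alpha$, where $\alpha$ is the strong mixing
coefficient over the same pairs of sets (Kolmogorov and Rozanov \cite{KR}).

The coefficients do not change if $f$ is translated or multiplied by a
positive constant. From the definition and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rules}
\rho^*_{f+g}\le\max(\rho^*_f,\rho^*_g),\qquad
\rho^*_f\le\rho^*_g+2\eta\ \text{ if }|f-g|\le\eta f,\qquad
\rho^*_{|R|^2f}(r+D)\le\rho^*_f(r),
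\end{equation}
where $R$ is a trigonometric polynomial whose spectrum has diameter $\le D$.

Let $Q(x,s)=x+[-s,s]^d$ and $\|f\|_Q=\sup_Q|f|$. For a continuous $f\ge0$ on
$\T^d$ put, with $0/0=0$,
\[
\omega_N(f,\delta)\ :=\ \sup_{x,\ 0<s\le\delta}\ \inf_{\deg p\le N}\
\frac{\|f-p\|_{Q(x,s)}}{\|f\|_{Q(x,s)}},
\]
where $p$ is an algebraic polynomial. A family $\cF$ of such functions is
{\sl asymptotically polynomial} (AP) if, for some $N$,
\[
\lim_{\delta\to0}\ \sup_{f\in\cF}\ \omega_N(f,\delta)\ =\ 0 .
\]
A function $f$ is AP if $\{f\}$ is.

\section{The zeros of asymptotically polynomial functions}\label{sec:AP}
A {\sl window} is a sequence $(x_n,s_n)$ with $0<s_n\to0$. A {\sl blow-up}
of $(f_n)$ in this window is a locally uniform limit, along a subsequence,
of the functions $\xi\mapsto f_n(x_n+s_n\xi)/\|f_n\|_{Q(x_n,s_n)}$.

\begin{lemma}\label{lem:blow}
Let $\cF$ be an AP family of nonzero functions, with $N$ as above. Then:

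{\rm a)} No $f\in\cF$ vanishes on a cube, and every sequence in $\cF$ has,
in every window, a blow-up that is a polynomial of degree $\le N$.

{\rm b)} The functions $f/\|f\|_\infty$, $f\in\cF$, are equicontinuous.

\noindent Conversely, a family with property {\rm a)} is AP.
\end{lemma}
\begin{proof}
Polynomials of degree $\le N$ satisfy $\|p\|_{Q(x,2s)}\le C\|p\|_{Q(x,s)}$.
Approximating $f$ on the larger cube gives the same inequality for
$f\in\cF$, with $2C$ in place of $C$, once $s$ is small. So $f$ cannot
vanish on a cube, and the rescaled functions are bounded on each fixed cube.
There they are within $o(1)$ of polynomials of degree $\le N$, and a)
follows. By Markov's inequality,
\[
|f(x)-f(y)|\ \le\ \big(2\omega_N(f,\delta)+C|x-y|/\delta\big)\|f\|_\infty,
\qquad |x-y|\le\delta,
\]
which gives b). The converse follows by applying a) to a sequence of
functions and cubes on which the approximation fails.
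\end{proof}

We first look at one function near one point.

\begin{lemma}\label{lem:hom}
Let $f\not\equiv0$ be AP on $\T^d$ and fix $x$. There is an integer $k\ge0$
such that all blow-ups of $f$ in windows $(x,s_n)$ are homogeneous of degree
$2k$. Moreover, $k=0$ iff $f(x)>0$.
\end{lemma}
\begin{proof}
For a polynomial $p\ne0$ with homogeneous parts $p_j$, let
$\nu(p)=\sum j\|p_j\|/\sum\|p_j\|$, the norms being taken on $Q(0,1)$. The
derivative of $\nu(p(\lambda\,\cdot))$ with respect to $\log\lambda$ is a
variance. Hence this function is nondecreasing, and strictly increasing
unless $p$ is homogeneous. For small $s$, let $\nu_s$ be the value of $\nu$
at the $L^2(Q(0,1))$-projection of $f(x+s\,\cdot)$ onto the polynomials of
degree $\le N$.

Let $a\notin\Z$. For all small $s$, the inequality $\nu_s\le a$ implies
$\nu_{\lambda s}\le a$ for every $\lambda\in[\frac14,\frac12]$. Otherwise
some blow-up $p$ would satisfy $\nu(p)\le a\le\nu(p(\lambda\,\cdot))$ with
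$\lambda<1$, and would be homogeneous of degree $a$. By iteration,
$\nu_s\le a$ implies $\nu_{s'}\le a$ for all $s'\le s/2$. Therefore $\nu_s$
has a limit as $s\to0$.

For every blow-up $p$, the function $\nu(p(\lambda\,\cdot))$ is constantly
equal to this limit. So $p$ is homogeneous of that degree, which is even
since $p\ge0$. Finally, $p(0)>0$ iff $f(x)>0$.
\end{proof}

For the rest of this section $d=1$.

\begin{proposition}\label{prop:RV}
A continuous $f\ge0$ on $\T$, $f\not\equiv0$, is AP iff at each of its zeros
\eqref{eq:RV} holds with some integer $k\ge1$. In this case the zeros are
finite in number and the convergence in \eqref{eq:RV} is locally uniform.
\end{proposition}
\begin{proof}
If $f$ is AP, Lemma \ref{lem:hom} gives \eqref{eq:RV}. Conversely,
\eqref{eq:RV} holds locally uniformly by the uniform convergence theorem for
regularly varying functions \cite[Theorem 1.5.2]{BGT}. The zeros are then
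isolated. Take a window with $x_n\to x$. If $f(x)>0$, the blow-up is $1$. If
$f(x)=0$, pass to a subsequence on which $(x_n-x)/s_n\to a\in[-\infty,\infty]$.
The blow-up is a multiple of $(\xi+a)^{2k}$ if $a$ is finite, and is $1$
otherwise. Now use Lemma \ref{lem:blow}.
\end{proof}

We now pass to families. Here zeros and near-zeros can cluster on many
scales, and we need to locate them all. Let $(f_n)$ be an AP sequence of
strictly positive functions. A {\sl node} is a sequence
$\zeta_n=a_n+ib_n$ with $a_n\in\T$ and $b_n>0$. Its {\sl position} in a
window is the limit of $(\zeta_n-x_n)/s_n$ in the Riemann sphere, with $a_n$
represented as near to $x_n$ as possible. A finite list of nodes is
{\sl exact} for a window if, along every subsequence on which the blow-up
and all positions exist, the blow-up is a constant multiple of
$\prod|\xi-\zeta|^2$. The product runs over the finite positions $\zeta$.

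\begin{lemma}\label{lem:local}
Let $0<t_n\le1$ and $c_n>0$, and suppose that
$c_nf_n(y_n+t_n\xi)\to F(\xi)$ uniformly near $0$. Suppose also that
$F(s\xi)/F(s)\to\xi^{2m}$ locally uniformly as $s\downarrow0$, with an
integer $m\ge0$. Then, along a subsequence, there are $m$ nodes at distance
$o(t_n)$ from $y_n$ which are exact for all windows $(x_n',s_n')$ with
$|x_n'-y_n|+s_n'=o(t_n)$.
\end{lemma}
\begin{proof}
We use induction on $m$ and pass to subsequences freely. If $m=0$ then
$F(0)>0$, and all the blow-ups in question are constant.

Let $m\ge1$. Then $0$ is the only zero of $F$ in some interval
$[-\sigma,\sigma]$ on which the convergence is uniform. Let $x_n$ minimize
$f_n$ on $Q(y_n,\sigma t_n)$, so that $x_n-y_n=o(t_n)$. Put
\[
D_n(s)\ =\ \sup_{|\xi|\le1}\left|
\frac{f_n(x_n+s\xi)}{\|f_n\|_{Q(x_n,s)}}-\xi^{2m}\right| .
\]
This is continuous in $s$, and $D_n(0+)=1$ because $f_n>0$. Fix
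$\gamma\in(0,1)$ smaller than $\|\xi^{2m}-\xi^{2l}\|_{[-1,1]}$ for all
$l\in\{0,\dots,N\}\setminus\{m\}$.

By the hypothesis on $F$, there is $\sigma_1>0$ such that, for each fixed
$\sigma_2\in(0,\sigma_1)$, we have $D_n<\gamma$ on
$[\sigma_2t_n,\sigma_1t_n]$ for large $n$. Let $s_n$ be the largest
$s\le\sigma_1t_n$ with $D_n(s)=\gamma$. Then $s_n=o(t_n)$, and
$D_n\le\gamma$ on $[s_n,\sigma_1t_n]$.

Let $p$ be the blow-up in $(x_n,s_n)$. For $\lambda\ge1$, the normalized
dilate $p(\lambda\,\cdot)$ is within $\gamma$ of $\xi^{2m}$ on $[-1,1]$.
Letting $\lambda\to\infty$ shows that $\deg p=2m$. Also $p\ne\xi^{2m}$, and
$p$ attains its minimum at $0$. So $p$ is not of the form $c(\xi-a)^{2m}$,
and all its real zeros have order less than $2m$.

At each real zero $a$ of $p$, take the nodes that the induction hypothesis
gives for $(x_n+as_n,s_n)$. For each zero $\zeta$ of $p$ in the upper
half-plane, counted with multiplicity, take the node $x_n+s_n\zeta$. This
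makes $m$ nodes, all within $O(s_n)$ of $x_n$, and they are exact for
$(x_n,s_n)$.

Let $(x_n',s_n')$ be a window as in the statement and put
$\tau_n=|x_n'-x_n|+s_n'$. Suppose first that $\tau_n/s_n\to\infty$. Then
{\sl all} normalized dilates of a blow-up in $(x_n,\tau_n)$ are within
$\gamma$ of $\xi^{2m}$. Letting $\lambda\to0$ and $\lambda\to\infty$, we see
that this blow-up is $\xi^{2m}$. All nodes have position $0$ in that window.
If $s_n'\asymp\tau_n$, exactness follows by an affine change of variable. If
$s_n'=o(\tau_n)$, the blow-up in $(x_n',s_n')$ is constant and all positions
are infinite.

Suppose next that $\tau_n=O(s_n)$. If $s_n'\asymp s_n$, we again change
variables. Otherwise $s_n'=o(s_n)$ and $(x_n'-x_n)/s_n\to a\in\R$. If
$p(a)>0$, the blow-up is constant and all positions are infinite. If
$p(a)=0$, the nodes chosen at $a$ are exact, and the others have infinite
position.
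\end{proof}

\begin{proposition}\label{prop:nodes}
Every AP sequence of strictly positive functions on $\T$ has a subsequence
with a finite list of nodes that is exact for all windows.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:blow} we may assume that $f_n/\|f_n\|_\infty\to f$
uniformly. The limit is nonzero and AP. By Proposition \ref{prop:RV}, we can
apply Lemma \ref{lem:local} with $t_n=1$ at each of its finitely many zeros.
Collect the resulting nodes. In a window with $x_n\to x$, the nodes that
belong to zeros other than $x$ have infinite position. Exactness follows
from Lemma \ref{lem:local} at $x$, with $m=0$ if $f(x)>0$.
\end{proof}

\section{Mixing densities are asymptotically polynomial}\label{sec:nec}
We begin with two known facts due to Bradley \cite{Br92,Br07}, and include
the short proofs. Put $\kappa(r)=(1+\rho'_\mu(r))/(1-\rho'_\mu(r))$.

\begin{lemma}\label{lem:cont}
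{\rm a)} Let $\rho'_\mu(r)<1$, let the sets $I_a\subset\Z$ be at mutual
distances $\ge r$, and let $u_1,\dots,u_n$ be supported in distinct sets of
the form $I_{a_1}\times\dots\times I_{a_d}$. Then
\[
\kappa(r)^{-d}\sum\|u_j\|_\mu^2\ \le\ \Big\|\sum u_j\Big\|_\mu^2\ \le\
\kappa(r)^d\sum\|u_j\|_\mu^2 .
\]
{\rm b)} A $\rho'$-mixing measure has a continuous density.
\end{lemma}
\begin{proof}
a) Let $d=1$. Split the $u_j$ into two groups with sums $U$ and $V$. Both
$\|U+V\|_\mu^2$ and $\|U-V\|_\mu^2$ lie between the numbers
$(1\pm\rho'_\mu(r))(\|U\|_\mu^2+\|V\|_\mu^2)$. The average of
$\|U-V\|^2_\mu$ over all splittings is $\sum\|u_j\|_\mu^2$, which gives the
claim. For $d>1$ apply this argument to one coordinate at a time.

b) Splitting $\Z^d$ into residue classes, we get
$\|u\|_\mu\le C\|u\|_{\ell^2}$ from a). The Fej\'er means of $\mu$ are
$F_L(\theta)=L^{-d}\|e^{-ik\cdot\theta}1_{[1,L]^d}(k)\|_\mu^2\le C^2$.
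Fill $[1,M]^d$ with translates of $[1,L]^d$ on a grid of spacing $L+r$. As
$M\to\infty$, the fraction of points left over is at most $dr/L+o(1)$. By a),
\[
\limsup_{M\to\infty}\big\|\sqrt{F_M}-\sqrt{F_L}\big\|_\infty\ \le\
C'\big(\kappa(r)^{d/2}-1+\sqrt{r/L}\,\big).
\]
Taking first $r$ and then $L$ large shows that $F_M$ converges uniformly.
\end{proof}

Now let $d=1$ and let $f$ be continuous. Let $v$ have support of diameter
$\le M-r$. Apply part a) to the functions $e^{-ilM\theta}v(\cdot-lM)$,
$0\le l<n$, divide by $n$ and let $n\to\infty$. Fej\'er's theorem gives
\begin{equation}\label{eq:quad}
\kappa(r)^{-1}\|v\|_f^2\ \le\ \frac1M\sum_{j\bmod M}
\big(|\hat v|^2f\big)\Big(\theta+\frac{2\pi j}M\Big)\ \le\
\kappa(r)\|v\|_f^2,\qquad\theta\in\T .
\end{equation}
The error here is relative, so \eqref{eq:quad} remains useful where $f$ is
small. To exploit it we need to limit the growth of $f$ away from such
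places.

\begin{lemma}\label{lem:doub}
If $\rho^*_f(r)\le\frac12$, there are $B$ and $C$, depending only on $r$,
such that
\[
\int_{Q(x,\lambda s)}f\ \le\ C\lambda^B\int_{Q(x,s)}f,\qquad
x\in\R,\ s>0,\ \lambda\ge1 .
\]
\end{lemma}
\begin{proof}
It suffices to treat $x=0$, $\lambda=2$ and $s\le s_0(r)$. Larger $s$ then
follow by chaining intervals and periodicity, and general $\lambda$ by
iteration. Fix a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in
$[-\frac12,\frac12]$. Put $\psi(t)=\int\chi(y)e^{-ity}dy$ and
\[
w(k)\ =\ s^{r+1}\,k(k+1)\cdots(k+r-1)\,\psi(sk),\qquad u=w\,1_{k>0}.
\]
The sequence $w$ is summable and vanishes for $-r<k\le0$. Hence
$\|u\|_f^2\le2\|w\|_f^2$. Its $\ell^1$ norm is bounded for $s\le1$, and by
Poisson summation $\hat w$ is supported in $[-s,s]$ modulo $2\pi$. So
$\|w\|_f^2\le C\int_{-s}^sf$.

On the other hand, as $s\to0$,
\[
\hat u(s\xi)\ \to\ \int_0^\infty t^r\psi(t)e^{it\xi}dt\ =\
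r!\,i^{r+1}\int\frac{\chi(y)\,dy}{(\xi-y)^{r+1}}
\]
uniformly for $1\le|\xi|\le2$, and the limit has no zero there. So
$\|u\|_f^2\ge c\int_{s\le|\theta|\le2s}f$ for small $s$.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $\cF$ be a family of nonzero continuous densities on $\T$ with
$\sup_{f\in\cF}\rho^*_f(r)\to0$. Then $\cF$ is AP.
\end{proposition}
\begin{proof}
Lemma \ref{lem:doub} holds with the same constants for all $f\in\cF$. In
particular no $f$ vanishes on an interval. Given $f_n\in\cF$ and a window,
let $F_n(\xi)=c_nf_n(x_n+s_n\xi)$, normalized by $\int_{-1}^1F_n=1$. By
Lemma \ref{lem:blow} it is enough to find a subsequence that converges
locally uniformly to a polynomial of degree $\le B$.

For $\phi\in C_c^\infty(\R)$ let $\hat\phi(y)=\int\phi(t)e^{ity}dt$ and
$\hat\phi_M(y)=M^{-1}\sum_k\phi(k/M)e^{iky/M}$. Then
$\hat\phi_M\to\hat\phi$ pointwise. By Poisson summation,
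$|\hat\phi_M(y)|\le C_A(1+|y|)^{-A}$ for $|y|\le\pi M$ and every $A$. If
$\phi$ is supported in $(0,1)$, then \eqref{eq:quad} applies to
$v(k)=e^{-ik\theta}\phi(k/M)$ with $r$ proportional to $M$. It gives
\begin{equation}\label{eq:quad2}
\sum_{-M/2<j\le M/2}|\hat\phi_M(2\pi j)|^2f\Big(\theta+\frac{2\pi j}M\Big)
=\frac{1+o(1)}{2\pi}\int_{-\pi M}^{\pi M}|\hat\phi_M(y)|^2
f\Big(\theta+\frac yM\Big)dy
\end{equation}
as $M\to\infty$, uniformly in $\theta$ and $f\in\cF$.

a) {\sl Growth.} Fix $\phi$ with $\hat\phi(0)\ne0$ and take
$M=\lceil1/s_n\rceil$. Keep only the term $j=0$ on the left of
\eqref{eq:quad2}, and estimate the right by Lemma \ref{lem:doub}. For large
$n$ this yields
\begin{equation}\label{eq:growth}
F_n(\xi)\ \le\ C\int_{\xi-1}^{\xi+1}F_n\ \le\ C_0(1+|\xi|)^B,\qquad\xi\in\R .
\end{equation}

b) {\sl Compactness.} Fix $R$ and $\eta>0$. Choose $\phi\in C_c^\infty(0,1)$
with $\int|\phi|^2=1$ and $|\hat\phi(0)|^2\ge1-\eta$. By Parseval's identity,
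$\sum_{j\ne0}|\hat\phi(2\pi j)|^2\le\eta$. Choose $K$ so large that
\[
\sum_{j\ne0}|\hat\phi(2\pi j)|^2\,(1+R+2\pi|j|/K)^B\ \le\ 2\eta(1+R)^B .
\]
Use \eqref{eq:quad2} with $M=\lceil K/s_n\rceil$, and put $K_n=Ms_n\to K$. By
\eqref{eq:growth} and dominated convergence,
\[
\sup_{|\xi|\le R}\left|F_n(\xi)-\frac1{2\pi}\int|\hat\phi(y)|^2
F_n(\xi+y/K_n)\,dy\right|\ \le\ 3C_0(1+R)^B\eta+o(1).
\]
The integrals are bounded and equi-Lipschitz on $[-R,R]$, again by
\eqref{eq:growth}. As $\eta$ is arbitrary, $(F_n)$ is totally bounded in
$C[-R,R]$. So a subsequence converges locally uniformly to some
$F\not\equiv0$ that obeys the last bound in \eqref{eq:growth}.

c) {\sl The limit.} Let $\phi_1,\phi_2\in C_c^\infty(\R)$ have disjoint
supports. The distance between the supports of the two sequences
$e^{-ikx_n}\phi_l(s_nk)$, $l=1,2$, tends to infinity. Writing out the mixing
inequality for them and passing to the limit, we get
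$\int\hat\phi_1\overline{\hat\phi_2}\,F=0$. Let $\phi_2$ run through an
approximate identity at $0$. It follows that the Fourier transform of the
tempered distribution $F$ is supported in $\{0\}$. So $F$ is a polynomial,
of degree $\le B$ by \eqref{eq:growth}.
\end{proof}

\section{Asymptotically polynomial densities are mixing}\label{sec:suf}
The reason why a zero permits extra freedom is the following. Restricting a
sequence to an arbitrary union of intervals is not a uniformly bounded
operation on a fractional Sobolev space. It becomes one if we also subtract
the mean on each interval. A factor $|1-e^{i\theta}|^2$ in the density
replaces the test sequences by their differences, and for these the means
are already zero.

Fix $a_1,\dots,a_m\in\T$, with $m\ge1$ and repetitions allowed. Let $\cE$ be
spanned by the sequences $k^le^{-ia_jk}$, with $l$ less than the
multiplicity of $a_j$. This space is translation invariant. Until the end of
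Proposition \ref{prop:model}, constants depend only on $m$, and not on the
$a_j$. Unmarked norms are $\ell^2$, $L^2$ or operator norms. We start with an
inequality of Tur\'an's type.

\begin{lemma}\label{lem:turan}
Let $I\subset\Z$ be an interval of $L\ge m$ points and let $g\in\cE$. Then
$|g(k)|^2\le CL^{-1}\|g1_I\|^2$ whenever $\dist(k,I)\le L$.
\end{lemma}
\begin{proof}
Let $\tau_hg=g(\cdot+h)$. For every integer $h\ne0$, the operator
$\prod_j(\tau_h-e^{-ia_jh})$ annihilates $\cE$. Hence
\[
|g(k)|\ \le\ 2^m\max_{1\le l\le m}|g(k+lh)| .
\]
Let $k\in I$. If $L\ge4m$, there are at least $L/8m$ values of $h$ for which
all the points $k+lh$ lie in $I$. Squaring and averaging over these gives
the claim. For $L<4m$ it is trivial. To leave $I$, use
$h=\pm\lfloor L/m\rfloor$. Each application extends the bound by $|h|$
points, and $2m$ applications on each side suffice.
\end{proof}

Let $E_I$ be the orthogonal projection of $\ell^2(\Z)$ onto
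$\{g1_I:g\in\cE\}$. We identify $\ell^2(\Z)$ with $L^2(\T)$ and put
$t_j(\theta)=|e^{i\theta}-e^{ia_j}|$.

\begin{lemma}\label{lem:proj}
Let $I$ run through finitely many disjoint finite intervals, each with at
least $m$ points, and let $\Pi=\sum_I(1_I-E_I)$. Then
\[
\big\|t_j^{1/4}\,\widehat{\Pi F}\big\|\ \le\ C\big\|t_j^{1/4}\,\hat F\big\|,
\qquad F\in\ell^2(\Z),\quad j=1,\dots,m .
\]
\end{lemma}
\begin{proof}
After a modulation we may assume $a_j=0$, so that $\cE$ contains the
constants. By Plancherel's theorem, $\|t_j^{1/4}\hat F\|^2$ is comparable to
\[
[F]^2\ :=\ \sum_{h\ne0}\frac{\|\tau_hF-F\|^2}{|h|^{3/2}}\ =\
\sum_{k\ne l}\frac{|F(k)-F(l)|^2}{|k-l|^{3/2}} .
\]
Let $[F]_I^2$ be the part of the last sum with $k,l\in I$. Let $F_I$ equal
$F$ minus its mean on $I$, and $0$ off $I$. Then
$\Pi F=\sum_I(F_I-E_IF_I)$. The terms have disjoint supports, so
$[\Pi F]^2\le2\sum_I[F_I-E_IF_I]^2$. Since $\sum_I[F]_I^2\le[F]^2$, it
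suffices to prove
\[
\text{a) }\ [F_I]\le C[F]_I,\qquad\qquad
\text{b) }\ [E_IH]\le C[H]\ \text{ for $H$ supported in $I$}.
\]
Take $I=[1,L]$.

a) This is a fractional Hardy inequality. By symmetry between the endpoints,
we need $\sum_{k\in I}k^{-1/2}|F_I(k)|^2\le C[F]_I^2$. Let
$n_l=\lceil2^{-l}L\rceil$, stopping when $n_l=1$. Let $A_l$ be the mean of
$F$ on $J_l=[1,n_l]$, and put $\alpha_l=n_l^{-1/4}\|(F-A_l)1_{J_l}\|$. Then
\[
\sum_l\alpha_l^2\ =\ \frac12\sum_ln_l^{-3/2}\sum_{k,k'\in J_l}
|F(k)-F(k')|^2\ \le\ C[F]_I^2 .
\]
Also $|A_{l+1}-A_l|\le\sqrt2\,n_l^{-1/4}\alpha_l$, whence
\[
\beta_l\ :=\ n_l^{-1/4}\|(F-A_0)1_{J_l}\|\ \le\
\sqrt2\sum_{l'\le l}(n_l/n_{l'})^{1/4}\alpha_{l'} .
\]
Young's inequality gives $\sum\beta_l^2\le C\sum\alpha_l^2$. The sum that we
want to bound is at most $C\sum\beta_l^2$.

b) Let $|h|\le L$. By Lemma \ref{lem:turan},
$\|g1_I-g1_{I-h}\|\le C(|h|/L)^{1/2}\|g1_I\|$ for $g\in\cE$, and likewise
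with the two intervals exchanged. Hence
$\|E_{I-h}-E_I\|\le C(|h|/L)^{1/2}$. For $|h|>L$ this norm is at most $1$.
Since $\tau_hE_I=E_{I-h}\tau_h$,
\[
\|\tau_hE_IH-E_IH\|\ \le\ \|\tau_hH-H\|+C\min(1,|h|/L)^{1/2}\|H\| .
\]
Thus $[E_IH]^2\le2[H]^2+CL^{-1/2}\|H\|^2$. The terms of $[H]^2$ with
$|h|\ge L$ show that $L^{-1/2}\|H\|^2\le C[H]^2$.
\end{proof}

We can now treat polynomials multiplied by a slowly varying factor. The
estimate is uniform in the location of the zeros.

\begin{proposition}\label{prop:model}
Let $b_j\ge0$, $q_j=t_j^2+b_j^2$ and $\ell=(\log q_1,\dots,\log q_m)$. Let
$H:\R^m\to\R$ be Lipschitz with constant $\ve$. Then
\[
G\ =\ q_1\cdots q_m\,e^{H\circ\ell}\qquad\text{satisfies}\qquad
\rho^*_G(m+1)\ \le\ C_m\,\ve .
\]
\end{proposition}
\begin{proof}
We may assume $\ve\le1/8$.

a) Suppose that all $b_j=0$, and let $P(z)=\prod(z-e^{ia_j})$. Let $u$ and
$v$ have finite supports $S$ and $T$ at distance $\ge m+1$. Define $U,V$ by
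$\hat U=P(e^{i\theta})\hat u$ and $\hat V=P(e^{i\theta})\hat v$. They are
supported in the disjoint sets $S+[0,m]$ and $T+[0,m]$. Form $\Pi$ from the
maximal intervals $I$ of $S+[0,m]$. The transform of $U1_I$ is
$P(e^{i\theta})\widehat{u1_I}$, so $U1_I\perp\cE$. Therefore
\[
\Pi U=U,\qquad \Pi V=0 .
\]

For $k\in\Z^m$ let $\Delta_k$ be multiplication by the indicator of
$\{\theta:\ell(\theta)\in k+[0,1)^m\}$. Apply Lemma \ref{lem:proj} with the
index $j$ that maximizes $|k_j-l_j|$, and use $\Pi=\Pi^*$. This gives
\[
\|\Delta_k\Pi\Delta_l\|\ \le\ Ce^{-|k-l|/8},\qquad k,l\in\Z^m .
\]
Let $W=e^{H\circ\ell/2}$. Both $W$ and $1/W$ are in $L^2(\T)$, and $\Pi$
projects onto a finite-dimensional space of trigonometric polynomials. So
$\Pi'=W\Pi W^{-1}$ is a bounded operator on $L^2(\T)$. On the set defining
$\Delta_k$ we have $|\log W-H(k)/2|\le\ve/2$. Consequently
\[
\|\Delta_k(\Pi'-\Pi)\Delta_l\|\ \le\
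Ce^{-|k-l|/8}\big(e^{\ve(|k-l|+2)/2}-1\big).
\]
Summing over $k-l\in\Z^m$, we get $\|\Pi'-\Pi\|\le C\ve$. Since $\Pi'$ fixes
$W\hat U$ and annihilates $W\hat V$,
\[
|\langle u,v\rangle_G|\ =\ |\langle W\hat U,W\hat V\rangle|\ =\
|\langle W\hat U,(\Pi'^*-\Pi')W\hat V\rangle|\ \le\
2C\ve\|u\|_G\|v\|_G .
\]

b) In general, for $A\subset\{1,\dots,m\}$ let $G_A$ be obtained from $G$ by
replacing $q_j$, also inside $H$, with $t_j^2$ if $j\in A$ and with $b_j^2$
if $j\notin A$. Omit the sets $A$ for which one of these $b_j$ is zero. Part
a) applies to each nonconstant $G_A$. The functions
\[
\pi_A\ =\ \prod_{j\in A}\frac{t_j^2}{q_j}\ \prod_{j\notin A}\frac{b_j^2}{q_j}
\]
add up to $1$, and $\pi_A^{1+\ve}\le G_A/G\le\pi_A^{1-\ve}$. Since
$|y^{1\pm\ve}-y|\le\ve$ on $[0,1]$, we obtain
$|G-\sum_AG_A|\le2^m\ve\,G$. The claim follows from \eqref{eq:rules}.
\end{proof}

Finally we combine this with the nodes of Section \ref{sec:AP}.

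\begin{theorem}\label{th:family}
A family of finite measures $\mu$ on $\T$ satisfies
$\sup_\mu\rho^*_\mu(r)\to0$ as $r\to\infty$ iff its members have continuous
densities and these form an AP family.
\end{theorem}
\begin{proof}
The zero measure plays no role. Necessity is Lemma \ref{lem:cont} together
with Proposition \ref{prop:nec}. Suppose that sufficiency fails. Then there
are an AP sequence $(f_n)$, integers $r_n\to\infty$ and $\ve_0>0$ with
$\rho^*_{f_n}(r_n)>\ve_0$. Adding a small positive constant to $f_n$
preserves this inequality and does not increase $\omega_N$. So we may assume
$f_n>0$.

Pass to a subsequence with $m$ nodes $a_{j,n}+ib_{j,n}$ as in Proposition
\ref{prop:nodes}. Form $q_{j,n}$ and $\ell_n$ as in Proposition
\ref{prop:model}, and put
\[
h_n=\log\frac{f_n}{q_{1,n}\cdots q_{m,n}},\qquad
z_n=\min_j\sqrt{q_{j,n}}\quad(z_n=\infty\text{ if }m=0).
\]
Consider a window. If the $j$-th node has finite position $\zeta$, then
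$q_{j,n}(x_n+s_n\xi)/s_n^2\to|\xi-\zeta|^2$. If its position is infinite,
then $q_{j,n}(x_n+s_n\xi)/q_{j,n}(x_n)\to1$. So exactness says that, along a
subsequence and after subtracting constants, $h_n(x_n+s_n\xi)\to0$ locally
uniformly away from the finite positions. If $s_n\le z_n(x_n)$, none of the
positions is $0$.

Let $\bar h_n(\theta,s)$ be a median of $h_n$ on $Q(\theta,s)$, and fix a
small $\eta>0$. There is $\sigma>0$ such that, for all large $n$ and all
$s\le\sigma$,
\begin{align}
|\bar h_n(\theta,s)-\bar h_n(\theta',s')|&\le\eta
&&\text{if }|\theta-\theta'|\le s\text{ and }s/2\le s'\le s,\label{eq:med}\\
|h_n(\theta)-\bar h_n(\theta,s)|&\le\eta
&&\text{if }s\le z_n(\theta).\nonumber
\end{align}
Indeed, a sequence of counterexamples would form a window contradicting the
previous paragraph. Halving $s$ repeatedly, we get
\[
|h_n(\theta)-\bar h_n(\theta,s)|\ \le\
\eta\big(2+\log_2^+(s/z_n(\theta))\big),\qquad s\le\sigma .
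\]
Put $g_n=\bar h_n(\cdot,\sigma)$ and $k_n=h_n-g_n$. Let $\theta\ne\theta'$
be at distance $R$ in $\T$, and use the last bound at both points with
$s=\min(R,\sigma)$. Together with \eqref{eq:med} it gives
\[
|k_n(\theta)-k_n(\theta')|\ \le\ \eta\Big(6+\log_2^+\frac R{z_n(\theta)}
+\log_2^+\frac R{z_n(\theta')}\Big).
\]
For the index $j$ that attains $z_n(\theta)$,
\[
\frac2\pi R\ \le\ \sqrt{q_{j,n}(\theta)}+\sqrt{q_{j,n}(\theta')}\ \le\
z_n(\theta)\big(1+e^{|\ell_n(\theta)-\ell_n(\theta')|/2}\big),
\]
and similarly for $\theta'$. Hence, with an absolute constant $C$,
\[
|k_n(\theta)-k_n(\theta')|\ \le\
C\eta\big(1+|\ell_n(\theta)-\ell_n(\theta')|\big).
\]
McShane's formula
$H_n(y)=\inf_\theta\{k_n(\theta)+C\eta|y-\ell_n(\theta)|\}$ now defines a
$C\eta$-Lipschitz function with $|k_n-H_n\circ\ell_n|\le C\eta$. Let $G_n$ be
the corresponding density from Proposition \ref{prop:model}. (It is a
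constant if $m=0$.)

By \eqref{eq:med}, $g_n$ is within $\eta$ of its piecewise linear
interpolant on a fixed grid of mesh $\le\sigma$, and these interpolants are
equi-Lipschitz. By Fej\'er's theorem and the Fej\'er--Riesz factorization,
$e^{g_n}=e^{O(\eta)}|R_n|^2$, where the $R_n$ are trigonometric polynomials
of degree bounded independently of $n$. Altogether
\[
f_n\ =\ e^{O(\eta)}\,|R_n|^2\,G_n .
\]
Proposition \ref{prop:model} and \eqref{eq:rules} give
$\rho^*_{f_n}(r_n)\le C'_m\eta$ for large $n$. Since $m$ does not depend on
$\eta$, this is a contradiction.
\end{proof}

For a single sequence, Proposition \ref{prop:RV} turns this into the
criterion announced in the introduction.

\begin{theorem}\label{th:seq}
For a nonzero centered stationary Gaussian sequence $X$ the following are
equivalent.

{\rm a)} $X$ is $\rho^*$-mixing.

{\rm b)} $X$ has a continuous spectral density which, at each of its zeros,
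satisfies \eqref{eq:RV} with some integer $k\ge1$.

{\rm c)} $X$ has a spectral density of the form \eqref{eq:form}, where
$\varphi$ is real and continuous off the zeros $x$ of $P(e^{i\theta})$, and
at each of these
\[
\varphi(x+s\xi)-\varphi(x+s)\ \to\ 0\qquad\text{as }s\downarrow0,
\text{ for all }\xi\ne0 .
\]
\end{theorem}
\begin{proof}
Theorem \ref{th:family} and Proposition \ref{prop:RV} give
a)$\,\Leftrightarrow\,$b). Given b), let $P$ have a zero of order $k$ at each
$e^{ix}$; this yields c). Given c), the function $e^\varphi$ varies slowly on
both sides of $x$. So $f(\theta)\to0$ as $\theta\to x$, and b) follows.
\end{proof}

\section{Generalizations to random fields}\label{sec:fields}
\subsection{Mixing over interlaced slabs}
The uniformity in Theorem \ref{th:family} is what allows us to pass to
$\Z^d$. Let $e_1,\dots,e_d$ be the coordinate vectors.

\begin{theorem}\label{th:slab}
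A centered stationary Gaussian field on $\Z^d$ is $\rho'$-mixing iff it has
a continuous spectral density $f$ whose restrictions to the coordinate lines,
\[
f_{j,y}(t)=f(y+te_j),\qquad y\in\T^d,\quad j=1,\dots,d,
\]
form an AP family on $\T$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cont} and Theorem \ref{th:family}, it suffices to show that
$\rho'_f(r)=\sup_{j,y}\rho^*_{f_{j,y}}(r)$ for continuous $f$. Suppose that
the supports of $u$ and $v$ are separated by $r$ in the $j$-th coordinate.
Then on every line in direction $e_j$, the functions $\hat u$ and $\hat v$
are trigonometric polynomials with spectra at distance $\ge r$. Fubini's
theorem and the Cauchy--Schwarz inequality give ``$\le$''.

For ``$\ge$'', multiply two such polynomials in $\theta_j$ by one polynomial
in the other variables, whose squared modulus is a Fej\'er kernel centered
at the other coordinates of $y$. Then let the order of the kernel tend to
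infinity.
\end{proof}

\begin{corollary}\label{cor:analytic}
Every stationary Gaussian field on $\Z^d$ with exponentially decaying
covariances is $\rho'$-mixing, whatever the zero set of its spectral density.
\end{corollary}
\begin{proof}
The density $f$ is real analytic. The ring of analytic germs at a point is
Noetherian. So near each point, for all large $N$, the derivative
$\partial_j^{N+1}f$ is a combination of $f,\partial_jf,\dots,\partial_j^Nf$
with analytic coefficients. By compactness there are $N$ and $C$ with
$|\partial_j^{N+1}f|\le C\sum_{l\le N}|\partial_j^lf|$ on $\T^d$ for all $j$.

Let $F(\xi)=f(y+s\xi e_j)$ with $s\le1$. In the supremum norm on $[-1,1]$,
the standard bound on intermediate derivatives gives
\[
\|F^{(N+1)}\|\ \le\ Cs\sum_{l\le N}\|F^{(l)}\|\ \le\
C's\big(\|F\|+\|F^{(N+1)}\|\big).
\]
By Taylor's formula, $\omega_N(f_{j,y},\delta)=O(\delta)$ uniformly in $j$
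and $y$.
\end{proof}

\subsection{Mixing over arbitrary sets}
For $d\ge2$ the condition $\rho^*\to0$ is strictly stronger than
$\rho'\to0$, even for Gaussian fields. The classical argument from
interpolation theory shows this.

\begin{example}
Let $f(\theta_1,\theta_2)=1-\cos(\theta_2-\sin\theta_1)$. By Corollary
\ref{cor:analytic}, $f$ is $\rho'$-mixing. Suppose that $Y\in L^2(f)$ is
orthogonal to all $e^{ik\cdot\theta}$ with $|k|\ge r$. Then $T=Yf$ is a
trigonometric polynomial with $\int|T|^2/f<\infty$. So $T$ vanishes on the
curve $\theta_2=\sin\theta_1$. Writing $T=\sum_lT_l(\theta_1)e^{il\theta_2}$,
we get $\sum_lT_l(z)e^{il\sin z}=0$ for all complex $z$. Taking $z=-iy$ with
$y\to\infty$ shows that all $T_l$ vanish. Thus the variables $X_k$ with
$|k|\ge r$ span the whole field, and $\rho^*_f(r)=1$ for every $r$.
\end{example}

Call a zero $x$ of a continuous $f\ge0$ {\sl isotropic} if there is $C$ such
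that $0<f(x+\xi)\le Cf(x+\xi')$ whenever $|\xi|=|\xi'|$ is positive and
small. Such a zero is isolated.

\begin{theorem}\label{th:iso}
Let $f\ge0$ be continuous on $\T^d$ and suppose that all its zeros are
isotropic. Then the following are equivalent.

{\rm a)} $f$ is $\rho^*$-mixing.

{\rm b)} $f$ is $\rho'$-mixing.

{\rm c)} For each zero $x$ there are an integer $k\ge1$ and homogeneous
polynomials $H_s$ of degree $2k$ with
\[
\|f(x+s\,\cdot)-H_s\|_{Q(0,1)}\ =\ o\big(\|f\|_{Q(x,s)}\big),
\qquad s\downarrow0 .
\]
\end{theorem}
\begin{proof}
Clearly a) implies b). Assume b). On a cube, let $L_j$ be Lagrange
interpolation in the $j$-th variable at $N+1$ equally spaced points, with
$N$ from Theorem \ref{th:slab}. The norms of the $L_j$ do not depend on the
cube. By that theorem, $\|f-L_jf\|_Q=o(\|f\|_Q)$ uniformly over small cubes
$Q$. The same then holds for $f-L_1\cdots L_df$. So $f$ is AP on $\T^d$, and
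Lemma \ref{lem:hom} gives c).

Assume c). We shall reduce to $d=1$ by writing $f$ near a zero as a
combination of functions of one linear form each. Fix a zero $x$ and put
$M(s)=\|f\|_{Q(x,s)}$. We may take $H_s$ to be the $L^2(Q(0,1))$-projection
of $f(x+s\,\cdot)$ onto the homogeneous polynomials of degree $2k$, so that
it is continuous in $s$. By c),
\[
M(\lambda s)/M(s)\to\lambda^{2k},\qquad
H_{\lambda s}=\lambda^{2k}H_s+o(M(s)),
\]
locally uniformly in $\lambda>0$. Isotropy gives $f(x+\xi)\asymp M(|\xi|)$.
In particular $f(x+\xi)\ge|\xi|^{2k+1}$ for small $\xi$.

Choose finitely many $v\in\Z^d$ such that the powers $(v\cdot\xi)^{2k}$ form
a basis of the homogeneous polynomials of degree $2k$. Write
$H_s(\xi)=M(s)\sum_vc_v(s)(v\cdot\xi)^{2k}$. For small $s$ we have
$|c_v|\le B-1$ with some $B$, and $c_v(\lambda s)-c_v(s)\to0$ locally
uniformly in $\lambda>0$. For small $|t|$ put
\[
g_v^+(t)=(B+c_v(|t|))\,M(|t|),\qquad g_v^-(t)=B\,M(|t|),
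\]
and extend these to continuous functions on $\T$ that vanish only at $0$.
They satisfy \eqref{eq:RV}, so they are $\rho^*$-mixing. So are the
functions $g_v^\pm(v\cdot(\theta-x))$ on $\T^d$: for them the cosets of
$\Z v$ are mutually orthogonal, and on each coset the inner product is the
one-dimensional one. As $\xi\to0$,
\[
g_v^\pm(v\cdot\xi)\le Cf(x+\xi),\qquad
\sum_v(g_v^+-g_v^-)(v\cdot\xi)=(1+o(1))\,f(x+\xi).
\]
Here terms with $|v\cdot\xi|/|\xi|$ small are negligible because $M$ is
monotone and $k\ge1$.

Let $R_x$ be a trigonometric polynomial with $R_x(x)=1$ and $|R_x|^2=o(f)$
at the other zeros. The finitely many functions
$f^\pm_{x,v}=|R_x|^2g_v^\pm(v\cdot(\theta-x))$ are $\rho^*$-mixing and
bounded by $Cf$. The remainder $f_0=f-\sum_{x,v}(f_{x,v}^+-f_{x,v}^-)$ is
continuous, and it is $o(f)$ at every zero.

Given $\eta>0$, choose a continuous $f_1$ that vanishes near the zeros and
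has $|f_0-f_1|\le\eta f$. Let $R_0$ be a trigonometric polynomial with the
same zeros as $f$ and $|R_0|\le f$. Approximating $f_1/R_0$ uniformly, we
find a trigonometric polynomial $T$ with $|f_0-T|\le2\eta f$. The function
$T$ contributes nothing to the inner product of two sequences whose supports
are far enough apart. Hence, for large $r$,
\[
\rho^*_f(r)\ \le\ 2\eta+C\sum_{x,v,\pm}\rho^*_{f^\pm_{x,v}}(r),
\]
which proves a).
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Interlaced mixing and the closure of banded matrices}
Correlations are stable under relative perturbations of the covariance. When
$\Sigma$ is not invertible, the natural substitute for the hypothesis of
\cite{BL} is therefore that for every $\ve>0$ there be a banded Hermitian
matrix $B$ with
\begin{equation}\label{eq:rel}
(1-\ve)\Sigma\ \le\ B\ \le\ (1+\ve)\Sigma .
\end{equation}
This implies interlaced mixing. The converse fails.

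\begin{corollary}
Let $\Sigma$ be the covariance matrix of a stationary Gaussian sequence with
a continuous spectral density $f\not\equiv0$. Then \eqref{eq:rel} can be
satisfied for every $\ve>0$ iff $f$ has the form \eqref{eq:form} with
$\varphi$ continuous on $\T$. The sequence with density
\[
f(\theta)\ =\ |1-e^{i\theta}|^2\,\log\frac4{|1-e^{i\theta}|}
\]
is $\rho^*$-mixing, but there is no banded $B$ with $c\Sigma\le B\le C\Sigma$
for constants $0<c\le C$.
\end{corollary}
\begin{proof}
Suppose $c\Sigma\le B\le C\Sigma$. Average the translates of $B$ along the
diagonal and take an entrywise limit of a subsequence. We obtain a
trigonometric polynomial $T$ with $cf\le T\le Cf$. For the displayed $f$ this
is impossible near $0$, although Theorem \ref{th:seq} applies to it.

If \eqref{eq:rel} holds for all $\ve$, we obtain trigonometric polynomials
$T_\ve$ with $|f-T_\ve|\le\ve f$. The quotients $T_\ve/T_{1/2}$ are bounded
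rational functions on the circle, hence continuous. They converge uniformly
to a positive function $g$ with $f=T_{1/2}\,g$. Factoring $T_{1/2}$ gives
\eqref{eq:form} with $\varphi$ continuous. For the converse, approximate
$e^\varphi$ uniformly by trigonometric polynomials.
\end{proof}

\subsection{Non-Gaussian processes}
Maximal correlation between $\sigma$-fields dominates the correlation of
linear combinations. So our necessary conditions hold for every stationary
process with finite variance, and Gaussian processes show that they cannot
be improved. Theorems \ref{th:seq} and \ref{th:slab} thus have the following
consequence.

\begin{corollary}
A nonzero symmetric finite measure on $\T$ is the spectral measure of some
real, square integrable, strictly stationary $\rho^*$-mixing sequence iff it
has a density as in Theorem \ref{th:seq}\,{\rm b)}. The same holds for
$\rho'$-mixing fields on $\Z^d$, with the condition of Theorem \ref{th:slab}.
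\end{corollary}

\end{document}
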